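# THE QUERY COMPLEXITY OF THE SIGNED DISTANCE BETWEEN OVERLAPPING ELLIPSOIDS IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The signed distance between two overlapping ellipsoids in $\mathbb R^n$ is the value of a non-convex problem, which Iwata, Nakatsukasa and Takeda solve with $O(n^6)$ operations. Disjoint ellipsoids admit cheaper iterations that probe one body at a time. We determine how many probes such methods need in the overlapping case. If the semi-axes lie in a fixed interval $[a,1]$ with $0<a<1$, $\epsilon$ is sufficiently small, and $n\ge\epsilon^{-10}$, then $\Theta(\epsilon^{-1}\log n)$ queries are necessary and sufficient for a randomized algorithm to reach additive error $\epsilon$. The upper bound uses only matrix-vector products. The lower bound holds even if a query may return an exact support point, a nearest point, or any function of a shape matrix applied to a vector. It also holds when one ellipsoid is given explicitly and only the orientation of the other is unknown. The key step is to show that the searches for a null vector of one random matrix in $\Theta(\epsilon^{-1/2})$ nearly equal subspaces cannot share their work.

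**Key words.** ellipsoids, signed distance, non-convex optimization, query complexity, lower bounds, Krylov subspaces

**AMS subject classifications.** 65K05, 68Q17, 90C26, 90C60

## 1. Introduction.

For $b\in\mathbb R^n$ and a positive definite matrix $A$, let $E(b,A)=\{x:(x-b)^\top A^{-1}(x-b)\le1\}$. The semi-axes of this ellipsoid are the square roots of the eigenvalues of $A$. Given $E_1=E(b_1,A_1)$ and $E_2=E(b_2,A_2)$, put $d=b_1-b_2$. Their signed distance is

$$\operatorname{dist}(E_1,E_2)=-\min_{\|w\|=1}f(w),\qquad f(w)=\sqrt{w^\top A_1w}+\sqrt{w^\top A_2w}-\langle d,w\rangle. \tag{1.1}$$

For disjoint ellipsoids this is the ordinary distance. For overlapping ones it is minus the length of a shortest separating translation, known in collision detection as the penetration depth.

The disjoint case is convex. It is commonly solved by iterations that ask each body for a support point, a normal or an intersection with a line [5, 10]. For instance, if the semi-axes and the distance are bounded above and away from zero, the conditional gradient method reaches error $\epsilon$ with $O(\log(1/\epsilon))$ support points in any dimension [9].

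For the overlapping case, Iwata, Nakatsukasa and Takeda [7] obtain the global solution from an eigenvalue problem of order $4n^2$, at a cost of $O(n^6)$. They observe that the convex iterations can miss this solution, and they ask for a method that is more efficient when $n$ is large. The goal of this paper is to determine how efficient such a method can be if, like the convex iterations, it probes the two ellipsoids separately.

To our knowledge, the best available lower bounds for ellipsoids of bounded aspect ratio come from the case where $d=0$ and one ellipsoid is a ball. Then (1.1) is a symmetric eigenvalue problem. In high dimensions it takes $\Omega(\epsilon^{-1/2}\log n)$ matrix-vector products to find an $\epsilon$-optimal vector, by Simchowitz, El Alaoui and Recht [11], and $\Omega(\epsilon^{-1/2})$ to estimate the value, by Braverman, Hazan, Simchowitz and Woodworth [1]. Related bounds for other problems in linear algebra appear in [3, 4]. Instances with a ball cannot give more, because they are trust-region problems, for which $O(\epsilon^{-1/2}\log n)$ products suffice [2]. They also become trivial once the semi-axes are known.

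We prove that two ellipsoids require $\Omega(\epsilon^{-1}\log n)$ queries when $\epsilon$ is small and $n\ge\epsilon^{-10}$ (Theorem 2.2). The semi-axes can be confined to any fixed interval $[a,1]$ with $a<1$ and disclosed in advance, and the queries may be much stronger than products. For semi-axes in such an interval, a Krylov method attains the bound up to a constant factor (Theorem 5.2).

That method solves about $\epsilon^{-1/2}$ trust-region problems, each with about $\epsilon^{-1/2}\log n$ products. All of them are built from the same two matrices, so one might hope to reuse the products. The main difficulty is to rule this out. As in [11], we plant a random vector and control the growth of its inner products with the queries. As in [1], we work at the hard edge of a random matrix ensemble that keeps its form after each query. The new ingredients are a matrix pencil that places $K$ candidate subspaces for one planted vector inside a pair of ellipsoids, and an inequality (Lemma 4.5) bounding the *sum* of the $K$ growth rates by $O(1/K)$.

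Section 2 defines the queries and states the lower bound. Section 3 constructs the ellipsoids, and Section 4 proves that they are hard to tell apart. Section 5 gives the matching algorithm, and Section 6 discusses what remains open.

## 2. Query model.

An algorithm is given $n$, $\epsilon$, $b_1$ and $b_2$. It may use randomness and unlimited exact computation, and it chooses its queries adaptively. We count the worst-case number of queries, which come in two kinds. Let $A$ be either $A_1$ or $A_2$.

- A *product query* at $v$ returns $Av$.
- A *spectral query* at $v$ returns every eigenvalue of $A$, its multiplicity, and the orthogonal projection of $v$ onto its eigenspace.

One spectral query gives $\varphi(A)v$ for all functions $\varphi$ at once. More generally, spectral queries simulate every probe of a single ellipsoid that does not depend on the coordinate system.

**PROPOSITION 2.1.** *Let $g(A;v_1,\dots,v_r)$ be a scalar function invariant under orthogonal changes of coordinates, or an $\mathbb R^n$-valued function equivariant under them. Then its value is determined by the spectral queries at $v_1,\dots,v_r$.*

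*Proof.* Suppose that $A$ and $A'$ give the same answers, and let $Z$ be the span of the returned vectors. Corresponding eigenspaces have the same dimension and the same intersection with $Z$, and $Z$ is invariant under both matrices. Hence $A'=QAQ^\top$ for an orthogonal $Q$ that fixes $Z$ pointwise. This settles the scalar case. The map equal to $I$ on $Z$ and $-I$ on $Z^\perp$ commutes with $A$ and fixes each $v_l$. A vector value of $g$ therefore lies in $Z$, and is fixed by $Q$. ∎

Taking the center of the ellipsoid as the origin, this covers membership, support points, normals, intersections with a directed line, and Euclidean projection onto the ellipsoid. Our main result is the following.

**THEOREM 2.2.** *For every $a\in(0,1)$ there are $c,\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$ and $n\ge\epsilon^{-10}$. Then there exist an ellipsoid $E_1$ and a family $\mathcal E$ of mutually congruent ellipsoids in $\mathbb R^n$, all centered at the origin with semi-axes in $[a,1]$, such that any algorithm that estimates $\operatorname{dist}(E_1,E_2)$ within $\epsilon$, with probability at least $2/3$ for each $E_2\in\mathcal E$, makes at least*

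$$c\,\epsilon^{-1}\log n$$

*spectral queries. The algorithm may depend on $E_1$ and $\mathcal E$.*

Since $f(w)$ can be evaluated with two queries, a bound of the same order holds for finding an $\epsilon$-optimal direction.

## 3. Constructing the ellipsoids.

We first formulate a testing problem for a random projection, and then encode it in a signed distance.

### 3.1. A null vector problem.

Let $K=2^m\ge2$, $\delta=1/K$ and $p=KN$. Throughout Sections 3 and 4 we assume

$$K\le\kappa:=p^{1/19}. \tag{3.1}$$

All $o(\cdot)$ terms refer to $p\to\infty$ and are uniform under (3.1).

We split $x\in\mathbb R^p$ into blocks $x_1,\dots,x_K\in\mathbb R^N$, and identify $\mathbb R^p$ with $\mathbb R^p\times\{0\}\subset\mathbb R^{2p}$. Define

$$Y_j=\{x\in\mathbb R^p:x_j=0\},\qquad j=1,\dots,K.$$

The unknown is an orthogonal projection $W$ of rank $p$ on $\mathbb R^{2p}$, drawn from one of the following distributions.

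- Under $\mathcal W_0$, the range of $W$ is uniformly distributed.
- Under $\mathcal W_j$ with $j\ge1$, we draw $u$ uniformly from the sphere of radius $\sqrt{2p}$ in $Y_j$. The range of $W$ is then a uniformly distributed $p$-dimensional subspace of $u^\perp$.

Thus under $\mathcal W_j$ there is a null vector in $\mathbb R^p$ whose $j$th block vanishes. The next lemma shows that under $\mathcal W_0$, approximate null vectors in $\mathbb R^p$ are spread evenly over the blocks.

**LEMMA 3.1.** *With probability $1-o(1)$ under $\mathcal W_0$, all $x\in\mathbb R^p$ and all unit vectors $\ell\in\mathbb R^K$ satisfy*

$$\left|\,\Big\|\sum_k\ell_kx_k\Big\|-\sqrt\delta\,\|x\|\,\right|\le\tfrac12\sqrt\delta\,\|x\|+28\sqrt{\|x\|\,\|Wx\|}. \tag{3.2}$$

*Proof.* Realize $W$ as the projection onto the row space of a $p\times2p$ standard Gaussian matrix $G$. With probability $1-o(1)$ we have $\|G\|\le3\sqrt p$, and then $\|Wx\|\ge\|Gx\|/(3\sqrt p)$.

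For $\theta\ge\sqrt\delta/2$, let $S_\theta$ be the set of unit vectors $x\in\mathbb R^p$ for which the left side of (3.2) is at least $\theta$ for some $\ell$. Let $g$ be standard Gaussian in $\mathbb R^p$. Gordon's inequality [6] states that, for a nonempty closed subset $S$ of the unit sphere of $\mathbb R^p$,

$$\mathbb E\min_{x\in S}\|Gx\|\ge\mathbb E\|g\|-\mathbb E\max_{x\in S}\langle g,x\rangle.$$

The right side equals $\frac12\mathbb E\|g\|\cdot\mathbb E\min_{x\in S}\|x-g/\|g\|\|^2$.

Regard $g/\|g\|$ as a $K\times N$ matrix. Since $K=o(N)$, all its singular values are $(1+o(1))\sqrt\delta$ with probability $1-o(1)$ [12]. In particular, with probability at least $1/2$ they are within $\sqrt\delta/4$ of $\sqrt\delta$. On that event $g/\|g\|$ has distance at least $\theta/2$ from $S_\theta$. As $\mathbb E\|g\|\ge\sqrt p/2$, we obtain

$$\mathbb E\min_{x\in S_\theta}\|Gx\|\ge\sqrt p\,\theta^2/32.$$

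The minimum is a 1-Lipschitz function of $G$. By Gaussian concentration it is at least $\sqrt p\,\theta^2/64$, except with probability $\exp(-\Omega(p\delta^2))$. We take a union bound over the $O(\log K)$ values $\theta=2^l\sqrt\delta/2\le1$, $l\ge0$. For these values, $\|Wx\|\ge\theta^2/192$ on $S_\theta$. Rounding down to such a value gives $\|Wx\|\ge\theta^2/768$ on $S_\theta$ for every $\theta\ge\sqrt\delta/2$, which implies (3.2). ∎

### 3.2. From a matrix pencil to two ellipsoids.

Fix $\Lambda\ge7$ and $n\ge(m+5)p$. We write a vector of $\mathbb R^n$ as

$$w=(y,\ x^{(1)},\dots,x^{(m)},\ \zeta,\ x^{(0)}).$$

Here $y$ ranges over the subspace $\{y\in\mathbb R^p:\sum_ky_k=0\}$, the vectors $x^{(1)},\dots,x^{(m)}$ lie in $\mathbb R^p$, and $\zeta\in\mathbb C^{2p}$. The real vector $x^{(0)}$ fills the remaining dimensions. Complex spaces are regarded as real Euclidean spaces, and we put $z=\operatorname{Im}\zeta\in\mathbb R^{2p}$.

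Let $t_k=k/(4K)$, and let $T$ multiply the $k$th block of a vector by $t_k$. Define a rectangular pencil by

$$D(t)w=\begin{bmatrix}(tI-T)y-\sqrt\delta\,x^{(1)}\\ tx^{(1)}-x^{(2)}\\ \vdots\\ tx^{(m-1)}-x^{(m)}\\ tx^{(m)}\\ (t+\mathrm i)\zeta-(1+\mathrm i/\Lambda)x^{(1)}\\ (t+\mathrm i)x^{(0)}\end{bmatrix}. \tag{3.3}$$

At $t=t_j$, the first row can be made zero exactly when $x^{(1)}\in Y_j$. The next $m$ rows leave $x^{(1)}$ almost unconstrained for small $t$. The row containing $\zeta$ transfers a multiple of $x^{(1)}$ to $z$, where $W$ will act.

We have $D(t)=tV-M$ with $V$ an isometry. The terms of $Mw$ containing $x^{(1)}$ have norm at most $2\|w\|$, and the others have norm at most $\|w\|$. Hence $\|M\|\le3$. Take $b_1=b_2=0$, and define $A_1,A_2$ by

$$w^\top A_1w=\|D(-\Lambda)w\|^2,\qquad w^\top A_2w=\|D(\Lambda)w\|^2+\|Wz\|^2. \tag{3.4}$$

**LEMMA 3.2.** *The semi-axes of $E_1$ lie in $[\Lambda-3,\Lambda+3]$, and those of $E_2$ in $[\Lambda-3,\Lambda+4]$. Neither $A_1$ nor the spectrum of $A_2$, counted with multiplicity, depends on $W$. A spectral query to $A_2$ can be answered with one product with $W$.*

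*Proof.* The bounds follow from $\|M\|\le3$. At $t=\Lambda$, the row containing $\zeta$ equals $(\Lambda+\mathrm i)(\zeta-x^{(1)}/\Lambda)$. Its squared norm is

$$(\Lambda^2+1)\big(\|\operatorname{Re}\zeta-x^{(1)}/\Lambda\|^2+\|z\|^2\big).$$

No other row involves $z$. Thus $A_2$ is the direct sum of a fixed matrix and the matrix $(\Lambda^2+1)I+W$ acting on $z$. The latter has two eigenvalues of multiplicity $p$, with spectral projections $W$ and $I-W$. ∎

The next identity relates $f$ to the pencil. It starts from the formula that underlies the outer ellipsoidal approximation of Minkowski sums [8].

**LEMMA 3.3.** *For every unit vector $w$,*

$$f(w)^2=4\Lambda^2+\min_{|t|<\Lambda}\left(\frac{4\Lambda^2}{\Lambda^2-t^2}\|D(t)w\|^2+\frac{2\Lambda}{\Lambda-t}\|Wz\|^2\right). \tag{3.5}$$

*Proof.* We have $f(w)^2=\min_{0<s<1}\big(w^\top A_1w/s+w^\top A_2w/(1-s)\big)$. For $g_\pm=\Lambda Vw\pm Mw$,

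$$\frac{\|g_+\|^2}{s}+\frac{\|g_-\|^2}{1-s}=\|g_++g_-\|^2+\frac{\|(1-s)g_+-sg_-\|^2}{s(1-s)}.$$

Here $\|g_++g_-\|=2\Lambda$. Substituting $s=(\Lambda+t)/(2\Lambda)$ gives $(1-s)g_+-sg_-=-D(t)w$, and (3.5) follows. ∎

### 3.3. The gap in the signed distance.

We now show that a null vector in any $Y_j$ changes the squared signed distance by $\Omega(\delta^2)$ when $\delta$ is small.

**PROPOSITION 3.4.** *There is an absolute constant $c_0\in(0,1]$ such that the following hold.*

(i) *If $W$ has a nonzero null vector in some $Y_j$, then $\operatorname{dist}(E_1,E_2)^2\le4\Lambda^2+5\delta^4$.*

(ii) *If $W$ satisfies (3.2), then $\operatorname{dist}(E_1,E_2)^2\ge4\Lambda^2+c_0\delta^2$.*

*Proof.* (i) Let $u\in Y_j$ be a unit null vector, and put $t=t_j$. Choose

$$x^{(l)}=t^{l-1}u\quad(1\le l\le m),\qquad \zeta=\frac{1+\mathrm i/\Lambda}{t+\mathrm i}\,u,\qquad y_k=\frac{\sqrt\delta\,u_k}{t-t_k}\quad(k\ne j),$$

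together with $y_j=-\sum_{k\ne j}y_k$ and $x^{(0)}=0$. Then $Wz=0$ and $\|w\|\ge1$. The only nonzero row of $D(t)w$ is $t^mu$, of norm at most $4^{-m}=\delta^2$. Apply (3.5) to $w/\|w\|$.

(ii) Put $\rho=\|D(t)w\|+\|Wz\|$ and $x=x^{(1)}$. Both coefficients in (3.5) are at least one. It therefore suffices to prove $\|w\|=O(K\rho)$ for every real $t$, with an absolute constant. The last two rows of (3.3) give $\|\zeta\|\le\rho+2\|x\|$ and $\|x^{(0)}\|\le\rho$. It remains to bound $y$ and $X=(x^{(1)},\dots,x^{(m)})$.

Suppose that $|t|\ge1/2$. Back substitution gives $\|X\|\le(2+4+\dots+2^m)\rho\le2K\rho$. Since $|t-t_k|\ge1/4$, we also have $\|y\|\le4(\rho+\|x\|)$.

Now suppose that $|t|<1/2$. Forward substitution gives $\|X\|\le2(\|x\|+\rho)$. Dividing the row containing $\zeta$ by $t+\mathrm i$ and taking imaginary parts, we find

$$\Big\|z-\frac{t/\Lambda-1}{1+t^2}\,x\Big\|\le\|D(t)w\|.$$

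The scalar factor has modulus at least $1/2$, so $\|Wx\|\le2\rho$.

Choose a unit vector $\ell$ for which $\ell_k(t-t_k)$ does not depend on $k$. (If $t=t_j$, take the $j$th coordinate vector.) Since $\sum_ky_k=0$, the first row of (3.3) yields $\sqrt\delta\,\|\sum_k\ell_kx_k\|\le\rho$. Then (3.2) gives

$$\tfrac12\delta\|x\|\le\rho+28\sqrt{2\rho\,\delta\|x\|},$$

and hence $\|x\|=O(K\rho)$.

Using (3.2) again, we get $\sqrt\delta\,\|\sum_k\ell_kx_k\|=O(\rho)$ for *every* unit $\ell$. By the first row of (3.3), the $K\times N$ matrix $Z$ with rows $(t-t_k)y_k^\top$ therefore has spectral norm $\|Z\|=O(\rho)$. Let $t_j$ be a node nearest to $t$. Then $|t-t_k|\ge|j-k|/(8K)$, so

$$\sum_{k\ne j}(t-t_k)^{-2}\le(15K)^2.$$

Consequently both $(\sum_{k\ne j}\|y_k\|^2)^{1/2}$ and $\|y_j\|=\|\sum_{k\ne j}y_k\|$ are at most $15K\|Z\|=O(K\rho)$. ∎

## 4. Detecting the null vector.

This section bounds what can be learned about $W$ from products. We write $\operatorname{TV}$ for total variation distance.

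**THEOREM 4.1.** *Assume (3.1). Let a deterministic algorithm make $q$ adaptive queries $v\mapsto Wv$, and let $\mu_j$ be the distribution of the answers under $\mathcal W_j$. Then, uniformly over algorithms,*

$$\frac1K\sum_{j=1}^K\operatorname{TV}(\mu_j,\mu_0)\le\frac{360\,q}{K^2\log p}+o(1).$$

We may assume $q\le K^2\log p$. The notation $\tilde O$ hides absolute constants and fixed powers of $\log p$, so that $q=\tilde O(\kappa^2)$, while $\sqrt p=\kappa^{19/2}$.

We use two standard facts about a uniform unit vector $h$ in a space of dimension $r\ge p/4$ [12].

- **(S1)** A function of $h$ with Lipschitz constant $O(1)$ is within $\tilde O(p^{-1/2})$ of its mean, except with probability $p^{-2}$.
- **(S2)** For a unit vector $e$ in that space, the density $\psi_r$ of $\sqrt r\,\langle h,e\rangle$ is proportional to $(1-s^2/r)^{(r-3)/2}$. Hence $\log\psi_r(s)=-s^2/2-\log\sqrt{2\pi}+O((1+s^4)/r)$ for $s^2\le r/2$.

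### 4.1. Conditional distribution of the answers.

The earlier queries and answers span an invariant subspace on which $W$ is known. We may thus take the $i$th query $v_i$ to be a unit vector in the orthogonal complement $H_i$ of that subspace. Write the answer as

$$Wv_i=\beta_iv_i+\sqrt{\beta_i(1-\beta_i)}\;h_i,\qquad \tau_i:=\sqrt{\beta_i/(1-\beta_i)},$$

where $h_i$ is a unit vector in $H_i'=H_i\cap v_i^\perp$. Almost surely $0<\beta_i<1$. The vectors $v_1,h_1,v_2,h_2,\dots$ are orthonormal. With $p_i=p-i+1$, the space $H_i$ has dimension $2p_i$, and $W$ has rank $p_i$ on it.

Under $\mathcal W_j$ with $j\ge1$, put $\alpha_i=\langle v_i,u\rangle$. The equation $Wu=0$ gives

$$\langle h_i,u\rangle=-\tau_i\alpha_i. \tag{4.1}$$

For the analysis we enlarge the history to $\alpha_1,(\beta_1,h_1),\alpha_2,(\beta_2,h_2),\dots$. The algorithm does not see the $\alpha_i$.

At any point of this history, let $F$ consist of the vectors in $Y_j$ orthogonal to all $v_l,h_l$ encountered so far. Write $P_F$ for the orthogonal projection onto $F$. The history determines $\hat u=u-P_Fu$. Starting from $\hat u=0$ and $F=Y_j$, step $i$ makes two updates.

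- **(A)** If $P_Fv_i\ne0$, let $e=P_Fv_i/\|P_Fv_i\|$ and $\xi_i=\langle e,u\rangle$, and add $\xi_ie$ to $\hat u$. In either case, replace $F$ by $F\cap v_i^\perp$. Now $\alpha_i=\langle v_i,\hat u\rangle$.
- **(B)** Add the following vector to $\hat u$, and then replace $F$ by $F\cap h_i^\perp$:

$$-\big(\tau_i\alpha_i+\langle h_i,\hat u\rangle\big)\frac{P_Fh_i}{\|P_Fh_i\|^2}. \tag{4.2}$$

**LEMMA 4.2.** *The conditional distributions are as follows.*

(i) *Under $\mathcal W_0$, given the earlier answers, $\beta_i\sim\operatorname{Beta}(p_i/2,p_i/2)$, and $h_i$ is independent of $\beta_i$ and uniform on the unit sphere of $H_i'$.*

(ii) *Under $\mathcal W_j$, given the history at any point, $u-\hat u$ is uniform on the sphere of radius $(2p-\|\hat u\|^2)^{1/2}$ in $F$.*

(iii) *Under $\mathcal W_j$, let $\nu=\alpha_i^2/\|P_{H_i}u\|^2$. Given $u$ and the earlier answers, $\beta_i/(1-\nu)\sim\operatorname{Beta}(p_i/2,(p_i-1)/2)$. Given also $\beta_i$, the vector $h_i$ is uniform on the section (4.1) of the unit sphere of $H_i'$.*

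*Proof.* Suppose a distribution is invariant under a compact group, and we condition on the value of an equivariant function. The conditional distribution is then invariant under the stabilizer of that value. We apply this inductively. At step $i$ the query is determined by the past, and $Wv_i$ is equivariant under the subgroup fixing $v_i$.

For (i), start with the full orthogonal group. Given the past, the restriction of $W$ to $H_i$ is a uniform projection of rank $p_i$, which gives the claim. For (ii), start with the orthogonal group of $Y_j$, extended by the identity and acting on the pair $(u,W)$. The stabilizer of the history is the orthogonal group of $F$.

For (iii), condition on $u$ and start with its stabilizer. The range of $W$ in $H_i$ is a uniform $p_i$-dimensional subspace of $H_i\cap u^\perp$, a space of dimension $2p_i-1$. The component of $v_i$ in that space has squared norm $1-\nu$, which gives the law of $\beta_i$. The law of $h_i$ follows from invariance under the orthogonal maps of $H_i'$ fixing $P_{H_i'}u$. ∎

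As long as $\hat u$ is short, an answer says almost nothing about the presence of $u$.

**LEMMA 4.3.** *Fix a history under $\mathcal W_j$ that ends with update (A) of step $i$ and has $\|\hat u\|^2\le\kappa^7$. The conditional distribution of $(\beta_i,h_i)$ is within $\tilde O(\kappa^{-5/2})$ in total variation of the distribution in Lemma 4.2(i).*

*Proof.* If $L$ is a ratio of densities, the total variation distance is the expectation of $(1-L)_+$ under the reference distribution. It is enough to show $\log L=\tilde O(\kappa^7/\sqrt p)$ outside a set of reference probability $O(p^{-2})$. We treat $\beta_i$ first, and then $h_i$ given $\beta_i$.

The norms of $P_{H_i}u$ and $P_{H_i'}u$ are determined by the history. Their squares lie in $[2p-\kappa^7,2p]$, because $F\subset H_i'$. As $\alpha_i^2\le\kappa^7$, the number $\nu$ is determined by the history and is $O(\kappa^7/p)$. In particular, $\beta_i$ is conditionally independent of $u$. Its density ratio at $\beta$ is

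$$\frac{\mathrm B(p_i/2,p_i/2)}{\mathrm B(p_i/2,(p_i-1)/2)}\,(1-\beta)^{-1/2}\Big(1-\frac{\nu}{1-\beta}\Big)^{(p_i-3)/2}(1-\nu)^{-(p_i-3/2)}.$$

The first factor is $2^{-1/2}(1+O(1/p))$, and by (S1) we may assume $\beta=1/2+\tilde O(p^{-1/2})$. The leading terms $\mp p_i\nu$ in the logarithms of the last two factors cancel. The logarithm of the ratio is thus

$$\tilde O\big(p^{-1/2}+\sqrt p\,\nu+p\nu^2\big)=\tilde O(\kappa^7/\sqrt p).$$

Fix such a $\beta$ and put $s=-\tau_i\alpha_i$, so that $s^2=O(\kappa^7)$. Draw $u$ as in Lemma 4.2(ii), and independently a uniform unit vector $h\in H_i'$. The law of $\langle h,u\rangle$ given $u$ does not depend on $u$. Conditioning on $\langle h,u\rangle=s$ therefore preserves the law of $u$ and gives $h$ the law of $h_i$. By Bayes' formula, its density relative to the uniform distribution is

$$\frac{\sigma_1^{-1}\psi_{\dim F}\big((s-\langle h,\hat u\rangle)/\sigma_1\big)}{\sigma_2^{-1}\psi_{\dim H_i'}(s/\sigma_2)},\qquad
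\sigma_1^2=\frac{(2p-\|\hat u\|^2)\|P_Fh\|^2}{\dim F},\quad \sigma_2^2=\frac{\|P_{H_i'}u\|^2}{\dim H_i'}.$$

Here $\dim F\ge p/2-2q$, $\dim H_i'=2p-O(q)$, and $\mathbb E\|P_Fh\|^2=\dim F/\dim H_i'$. By (S1) we may assume $\sigma_1,\sigma_2=1+\tilde O(p^{-1/2})$ and $\langle h,\hat u\rangle=\tilde O(\kappa^{7/2}/\sqrt p)$. By (S2), the logarithm of the density is then $\tilde O(\kappa^7/\sqrt p+\kappa^{14}/p)=\tilde O(\kappa^{-5/2})$. ∎

### 4.2. Simulating all the subspaces together.

We now run the algorithm once, under $\mathcal W_0$, and attach to this run a *shadow* $(\hat u^j,F^j)$ for each $j=1,\dots,K$. It starts from $(0,Y_j)$ and follows the updates (A) and (B), using the actual queries and answers. There is no planted vector now. We therefore draw $\xi_i^j$, with fresh randomness, as a coordinate of a uniform point on the sphere of radius $(2p-\|\hat u^j\|^2)^{1/2}$ in $F^j$. After update (A) we set $\alpha_i^j=\langle v_i,\hat u^j\rangle$.

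A shadow *stops* as soon as an update makes $\|\hat u^j\|^2>\kappa^7$. Up to and including that update, it satisfies

$$\langle v_l,\hat u^j\rangle=\alpha_l^j,\qquad\langle h_l,\hat u^j\rangle=-\tau_l\alpha_l^j \tag{4.3}$$

for all the vectors it has processed, since later increments are orthogonal to them.

Update (A) has the same conditional law for shadow $j$ as under $\mathcal W_j$. By Lemma 4.3, we can couple the two processes step by step until the shadow stops, with failure probability $q\cdot\tilde O(\kappa^{-5/2})=o(1)$. Hence

$$\operatorname{TV}(\mu_j,\mu_0)\le\Pr[\text{shadow }j\text{ stops}]+o(1). \tag{4.4}$$

All the shadows are now driven by the same vectors $h_l$, so we can compare them. Let $Q_k$ be the orthogonal projection of $\mathbb R^{2p}$ onto the $k$th block. Then $P_j=\sum_{k\ne j}Q_k$ projects onto $Y_j$.

**LEMMA 4.4.** *With probability $1-o(1)$, the following statements hold simultaneously.*

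(i) *$\tau_l=1+\tilde O(p^{-1/2})$ for all $l$.*

(ii) *For all $k$ and all real $s_1,\dots,s_q$,*

$$\Big\|\sum_ls_lQ_kh_l\Big\|^2\le(1+\kappa^{-6})\,\frac\delta2\sum_ls_l^2.$$

(iii) *After every update of every shadow, including an update that stops it,*

$$\Big\|\hat u^j+\frac2{1-\delta}\sum_l\alpha_l^jP_jh_l\Big\|=\tilde O(\kappa),$$

*where the sum is over the steps for which that shadow has performed (B).*

*Proof.* Given the past of the algorithm and of all shadows, $(\beta_i,h_i)$ has the law in Lemma 4.2(i). We apply (S1) a total of $O(Kq^2)=o(p^2)$ times.

Statement (i) is immediate. For $l\le i$, we have $\langle Q_kh_l,h_i\rangle=(\delta/2)\mathbf 1_{l=i}+\tilde O(p^{-1/2})$, since $H_i'$ has codimension at most $2q$. The Gram matrix of the $Q_kh_l$ thus differs from $(\delta/2)I$ by $\tilde O(q/\sqrt p)=o(\delta\kappa^{-6})$ in norm. This proves (ii).

For (iii), the increments in (A) are mutually orthogonal and have length $\tilde O(1)$. Their sum has norm $\tilde O(\sqrt q)=\tilde O(\kappa)$. Before each update (B) we have $\|\hat u^j\|^2\le\kappa^7$, and $F^j$ has codimension at most $2q$ in $Y_j$. Therefore

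$$\langle h_i,\hat u^j\rangle=\tilde O(\kappa^{7/2}/\sqrt p),\qquad \|P_jh_i-P_{F^j}h_i\|=\tilde O(\sqrt{q/p}),\qquad \|P_{F^j}h_i\|^2=\frac{1-\delta}2+\tilde O(p^{-1/2}).$$

It follows that (4.2) differs from $-\frac2{1-\delta}\alpha_i^jP_jh_i$ by $\tilde O(\kappa^{7/2}\sqrt{q/p})=\tilde O(\kappa^{-5})$. The sum of these errors over $q$ steps is $o(1)$. ∎

### 4.3. The total progress of one query.

We measure the progress of shadow $j$ by

$$S_i^j=\kappa^{13/2}+\sum_{l\le i}(\alpha_l^j)^2.$$

Let $J_i$ be the set of shadows that have not stopped before step $i$. The following lemma is the central estimate.

**LEMMA 4.5.** *On the event of Lemma 4.4, and for sufficiently large $p$, every step $i$ satisfies*

$$\sum_{j\in J_i}\frac{(\alpha_i^j)^2}{S_{i-1}^j}\le9\delta. \tag{4.5}$$

*Proof.* We may assume that $J_i$ is nonempty. Take coefficients $c_j$ with $\sum_{j\in J_i}c_j^2S_{i-1}^j=1$. Terms containing $c_j$ with $j\notin J_i$ are understood to be zero. Just after update (A) of step $i$, put

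$$x=\sum_jc_j\hat u^j,\qquad\gamma_l=\sum_jc_j\alpha_l^j.$$

The Cauchy–Schwarz inequality gives

$$\Gamma:=\sum_{l<i}\gamma_l^2\le K,\qquad\sum_j|c_j|\le\sqrt K\,\kappa^{-13/4}.$$

We bound $\|x\|$ from both sides. By (4.3) and Bessel's inequality for $v_1,h_1,\dots,v_{i-1},h_{i-1},v_i$,

$$\|x\|^2\ge\gamma_i^2+\sum_{l<i}(1+\tau_l^2)\gamma_l^2\ge\gamma_i^2+2\Gamma-o(\delta). \tag{4.6}$$

For the upper bound, replace each shadow by its approximation in Lemma 4.4(iii). This turns $x$ into

$$\bar x=-\frac2{1-\delta}\sum_{k=1}^K\sum_{l<i}(\gamma_l-c_k\alpha_l^k)\,Q_kh_l.$$

Different blocks are orthogonal, and

$$\delta\sum_{k=1}^K(\gamma_l-c_k\alpha_l^k)^2=(1-2\delta)\gamma_l^2+\delta\sum_kc_k^2(\alpha_l^k)^2.$$

Lemma 4.4(ii) and the normalization of the $c_j$ now give

$$\|\bar x\|^2\le(1+\kappa^{-6})\,\frac{2(1-2\delta)\Gamma+2\delta}{(1-\delta)^2}\le2\Gamma+8\delta+o(\delta).$$

Here we used $1-2\delta\le(1-\delta)^2$ and $\delta\le1/2$. In particular $\|\bar x\|=O(\sqrt K)$. Since $\|x-\bar x\|=\tilde O(\sqrt K\,\kappa^{-9/4})$, the squared norms of $x$ and $\bar x$ differ by $\tilde O(\kappa^{-5/4})=o(\delta)$.

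On comparing with (4.6), the terms $2\Gamma$ cancel and leave $\gamma_i^2\le9\delta$. The maximum of $\gamma_i^2$ over the admissible coefficients is the left side of (4.5). ∎

*Proof of Theorem 4.1.* Work on the event of Lemma 4.4, and let $S^j$ be the last value of $S_i^j$. Summing (4.5) and using $\log(1+s)\le s$, we get

$$\sum_{j=1}^K\log\big(S^j/\kappa^{13/2}\big)\le9\delta q.$$

Every term is nonnegative. By Lemma 4.4(ii) and (iii), $\|\hat u^j\|\le\sqrt{5S^j}+\tilde O(\kappa)$. For large $p$, a stopped shadow therefore has $S^j\ge\kappa^7/6$, and its term is at least $\log(\sqrt\kappa/6)\ge(\log p)/40$. Hence at most $360\,\delta q/\log p$ shadows stop. Averaging (4.4) over $j$ completes the proof. ∎

### 4.4. The lower bound for the signed distance.

*Proof of Theorem 2.2.* Put $\Lambda=7/(1-a)$ and $c_1=c_0/(10\Lambda(\Lambda+4))$. Let $K=2^m$ be the largest power of two with $c_1/K^2\ge3\epsilon$. Then

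$$\frac{c_1}{12\epsilon}<K^2\le\frac1\epsilon.$$

Set $N=\lfloor n/((m+5)K)\rfloor$. We have $K\le n^{1/20}$ and $p=\Omega(n/\log n)$. For sufficiently small $\epsilon_0$, condition (3.1) holds, $\log p\ge\frac12\log n$, and both $K$ and $p$ are as large as we need.

Take the ellipsoids (3.4), scaled by $1/(\Lambda+4)$, and let $\mathcal E$ be the family obtained as $W$ varies. By Lemma 3.2 its members are congruent, and all semi-axes lie in $[a,1]$. Once $5\delta^2\le c_0/2$, the two cases of Proposition 3.4 are separated by at least

$$\frac{\sqrt{4\Lambda^2+c_0\delta^2}-\sqrt{4\Lambda^2+5\delta^4}}{\Lambda+4}\ge c_1\delta^2\ge3\epsilon.$$

Suppose that an algorithm succeeds with $q$ spectral queries. Comparing its output with the midpoint of this gap gives a test that uses at most $q$ products with $W$. The test reports a null vector with probability at least $2/3$ under each $\mathcal W_j$ with $j\ge1$. By Lemma 3.1, it does so with probability at most $1/3+o(1)$ under $\mathcal W_0$. Applying Theorem 4.1 for each value of the random seed and averaging, we obtain

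$$\frac13-o(1)\le\frac{360\,q}{K^2\log p}.$$

Thus $q\ge c\,\epsilon^{-1}\log n$, with $c$ depending only on $a$. ∎

Concentric ellipsoids are among the degenerate inputs of [7], but degeneracy is not the source of the difficulty. An arbitrarily small perturbation of $E_1$ makes the eigenvalues of $A_1$ simple, with no eigenvector orthogonal to $d$. The gap then still exceeds $2\epsilon$, and every instance is generic in the sense of [7, Definition 4.2].

## 5. A matching algorithm.

The upper bound combines a one-parameter search with the following result of Carmon and Duchi. For a symmetric matrix $H$ and a vector $\omega$, write

$$\mathcal K_k(H)=\operatorname{span}\{H^ld,\ H^l\omega:0\le l<k\}.$$

**LEMMA 5.1** ([2, Corollary 2]). *Let $0\preceq H\preceq LI$, let $n,k\ge2$, and let $\omega$ be a uniform unit vector. With probability at least $2/3$, the space $\mathcal K_k(H)$ contains a unit vector at which $\frac12w^\top Hw-\langle d,w\rangle$ exceeds its minimum over the unit sphere by $O(Lk^{-2}\log^2n)$.*

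The result in [2] is stated for the unit ball. Applying it to $H-2LI$ moves the minimizers to the sphere and does not change the Krylov space.

### 5.1. Outline of the algorithm.

We bound each square root in (1.1) by $\sqrt s\le(r+s/r)/2$. The resulting quadratic function has two parameters $r_1,r_2>0$, but its Krylov space depends only on their ratio. We search over this ratio, with a resolution that depends on the size $\sigma$ of the smaller parameter. Below, $C$ is a sufficiently large absolute constant.

**Algorithm 5.1** Approximate the signed distance for semi-axes in $[a,1]$.

1. Set $\eta=\epsilon/4$ and $a'=\max(a,\eta)$. Draw a uniform unit vector $\omega$.
2. For each $\sigma\in\{1,\frac12,\frac14,\dots\}$ with $\sigma>a'/2$, set $\Delta=\sqrt{\eta/(2\sigma)}$ and $k=\lceil C(\sigma\eta)^{-1/2}\log n\rceil$, and perform Step 3.
3. For each $\theta\in\Delta\mathbb Z$ with $|\theta|\le\log(1/\sigma)$, form an orthonormal basis $Z$ of $\mathcal K_k(A_1+e^\theta A_2)$. Compute the signed distance between $E(Z^\top b_1,Z^\top A_1Z)$ and $E(Z^\top b_2,Z^\top A_2Z)$.
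4. Return the largest value found.

The problems in Step 3 have dimension at most $2k$. Once formed, they need no further queries and can be passed to a dense method such as [7].

### 5.2. Complexity analysis.

**THEOREM 5.2.** *Let $n\ge2$ and $0<\epsilon\le1$. For any centers and any semi-axes in $[a,1]$, Algorithm 5.1 has error at most $\epsilon$ with probability at least $2/3$. It uses*

$$O\Big(\frac{\log n}{\epsilon}\,\log^2\frac2{\max(a,\epsilon)}\Big)$$

*product queries.*

*Proof.* Each projected problem restricts (1.1) to a subspace, so no computed value exceeds the signed distance.

Let $w_*$ minimize $f$, and put $s_i=\max\big((w_*^\top A_iw_*)^{1/2},\eta\big)\in[a',1]$. By symmetry, assume $s_1\le s_2$. Choose the level with $\sigma\le s_1<2\sigma$, and a grid point $\theta$ within $\Delta$ of $\log(s_1/s_2)$. These choices do not depend on $\omega$. With $r_2=s_2$ and $r_1=e^\theta s_2$, define

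$$H=\frac{A_1}{r_1}+\frac{A_2}{r_2},\qquad g(w)=\frac{r_1+r_2}2+\frac12w^\top Hw-\langle d,w\rangle.$$

Then $g\ge f$. Since $\Delta\le1$ and $s_1\Delta^2\le\eta$,

$$g(w_*)\le s_1\cosh\Delta+s_2-\langle d,w_*\rangle\le f(w_*)+3\eta.$$

The matrix $H$ is a positive multiple of $A_1+e^\theta A_2$, and $\|H\|\le4/\sigma$. By Lemma 5.1, with probability at least $2/3$ its Krylov space contains a unit vector $w$ with $g(w)\le g(w_*)+\eta$. For this vector, $f(w)\le f(w_*)+\epsilon$.

Level $\sigma$ has $O\big(\sqrt{\sigma/\eta}\,\log(2/\sigma)\big)$ grid points, each requiring at most $4k$ products. Its cost is $O(\eta^{-1}\log n\,\log(2/\sigma))$. Summing over the $O(\log(2/a'))$ levels gives the bound. ∎

Together with Theorem 2.2, this determines the complexity.

**COROLLARY 5.3.** *Fix $a\in(0,1)$. For sufficiently small $\epsilon$ and $n\ge\epsilon^{-10}$, the randomized query complexity of estimating the signed distance within $\epsilon$, for ellipsoids with semi-axes in $[a,1]$, is $\Theta(\epsilon^{-1}\log n)$. This holds both for product queries and for spectral queries.*

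## 6. Conclusion and discussion.

For ellipsoids of bounded aspect ratio in high dimensions, we have determined up to a constant factor the number of probes needed to approximate the signed distance. In this regime no iteration that probes the bodies separately can reach the global solution with the logarithmic dependence on $1/\epsilon$ seen in the convex case. Exact projections and solves with the individual shape matrices do not improve on plain products in the worst case.

Several questions remain. Some restriction on $n$ is necessary, since $2n$ products reveal both matrices, but we have not optimized the condition $n\ge\epsilon^{-10}$. We do not know whether the complexity is $\Theta(\min\{n,\epsilon^{-1}\log n\})$ in all dimensions. If the semi-axes are only bounded above, our two bounds differ by a factor $O(\log^2(1/\epsilon))$.

Finally, the lower bound concerns queries to one ellipsoid at a time. It does not cover solves with linear combinations of $I$, $A_1$ and $A_2$, which occur in the optimality conditions of [7], and it does not determine the arithmetic complexity of the problem for explicitly given dense matrices.
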